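# Parity tensors of every order and planted cliques of logarithmic size

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

With high probability (whp), the largest clique of the random graph $G_{n,1/2}$ has $(2+o(1))\log_2 n$ vertices [5]. In the planted clique problem a fixed set $P$ of $p$ vertices is turned into a clique, and one has to find $P$ from the resulting graph and the number $p$. Vertex degrees reveal $P$ once $p$ is a large multiple of $\sqrt{n\log n}$, Kučera [12], and the spectral method of Alon, Krivelevich and Sudakov [3] works for $p=\Omega(\sqrt n)$. No polynomial time algorithm is known for $p=o(\sqrt n)$.

Frieze and Kannan [11] proposed replacing the adjacency matrix by the *parity tensor* $A_r$, whose entry at $r$ distinct vertices is a sign recording the parity of the number of edges among them. A large clique forces a large norm, so the reach of the method depends on the norm of the random part. For $r=3$ they bounded this by $O(\sqrt n(\log n)^4)$, which reduces finding a clique of size $Cn^{1/3}(\log n)^4$ to maximizing a cubic form. They asked about larger $r$. Brubaker and Vempala [8] answered with the bound

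$$\|A_r\|\le C^r r^{(5r-1)/2}\sqrt n\,(\log n)^{(3r-1)/2}$$

for $G_{n,1/2}$, which handles $p\ge Cr^5n^{1/r}(\log n)^3$. This is the best published bound that we know of. No choice of $r$ takes it below cliques of size of order $(\log n)^8$.

This paper determines the dependence on $r$. Our main result (Section 2) implies that whp, **simultaneously for all $2\le r\le n$**,

$$\|A_r\|\le (Cr)^{r/2}\sqrt n .$$

This is optimal up to the absolute constant $C$. More precisely, the norm is within a factor $O(r^{5/2})$ of $\sqrt{r!\,n}$ for all $r\le c\log n$, and this fails by a power of $n$ at $r=\lfloor\log_2 n\rfloor$.

Consequently, an oracle for the norm recovers planted cliques of size $Crn^{1/r}$. For $r=\lceil\log n\rceil$ this size is $O(\log n)$, within a constant factor of the cliques that occur without planting. When $r\to\infty$ and $r=o(\log n)$, size $(1+\epsilon)(r/e)n^{1/r}$ suffices for any fixed $\epsilon>0$. As in [11] and [8], these are reductions. We do not give an efficient way to compute the norm.

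Precise estimates are available for tensors with independent entries, see for example [14] and [10]. They do not apply here, since $\binom n2$ bits determine all $\binom nr$ entries. As in [11] and [8], we group coordinates by size and use nets. From [8] we also take the observation that exposing the edges at a vertex evaluates a form of lower order at a randomly signed vector. The induction in [8] is on the order and loses a logarithm at each step. Ours is on the size of the support and treats all orders together. Its main new ingredient is a tail bound obtained from the three circles theorem (Lemma 4).

## 2 The parity form and the main result

For a graph on $[n]$ and $i\ne j$, let $E_{ij}=1$ if $ij$ is an edge and $E_{ij}=-1$ otherwise. Define

$$(A_r)_{i_1,\dots,i_r}=\begin{cases}\prod_{s<t}E_{i_si_t}&\text{if } i_1,\dots,i_r\text{ are distinct},\\ 0&\text{otherwise.}\end{cases}$$

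The norm $\|A_r\|$ is the maximum of the multilinear form $A_r(x^1,\dots,x^r)$ over real unit vectors. By a theorem of Banach [4], valid for symmetric forms over $\mathbb R$ and over $\mathbb C$, the maximum modulus is attained with $x^1=\dots=x^r$.

Logarithms are natural, $n$ is large, $|x|$ is Euclidean length, and $(m)_s=m!/(m-s)!$. The letters $c,C_1,C_2,\dots$ denote positive absolute constants. So does $C$, which may change from line to line.

If $u$ is the unit vector with entries $p^{-1/2}$ on a clique of size $p\ge r$, then $A_r(u,\dots,u)$ equals

$$\kappa(p):=(p)_r\,p^{-r/2}\ge p^{r/2}(1-r/p)^r .$$

**Theorem 1.** *With probability at least $1-1/n$, the parity tensors of $G_{n,1/2}$ satisfy*

$$\|A_r\|\le C_1r^{5/2}\sqrt{r!\,n}\qquad\text{for all } 2\le r\le c\log n, \tag{1}$$

$$\|A_r\|\le \exp\!\big(C_1r^{4/7}(\log n)^{3/7}\big)\sqrt{r!\,n}\qquad\text{for all } 2\le r\le n. \tag{2}$$

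*In particular, using (1) for $r\le c\log n$ and (2) otherwise,*

$$\|A_r\|\le (C_2r)^{r/2}\sqrt n\qquad\text{for all } 2\le r\le n. \tag{3}$$

The next three statements concern the graph with a planted clique $P$. The first removes the factor $(\log n)^4$ from the main theorem of [11], where $p$ has order $n^{1/3}(\log n)^4$.

**Corollary 2.** *Let $B$ be $A_3$ with its entries in $P\times P\times P$ set to zero. Then whp $\|B\|\le C_3(\sqrt n+p\sqrt{\log n})$.*

The second shows that, at logarithmic order, a maximizer locates a clique of logarithmic size.

**Corollary 3.** *Let $0<\epsilon<1$, $r\ge\epsilon^{-1}\log n$ and $p\ge C_4\epsilon^{-2}r$. Then whp every unit vector $x^*$ maximizing $|A_r(x,\dots,x)|$ satisfies $\sum_{i\in P}|x_i^*|\ge(1-\epsilon)\sqrt p$.*

For general $r$ we use only the value of the maximum. We query it on polynomially many induced subgraphs, whereas [11] and [8] use a single maximizing vector.

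**Theorem 4.** *Let $r\ge2$ and $0<\alpha\le1$. Suppose an oracle returns, for any graph, a number between $\alpha^r\|A_r\|$ and $\|A_r\|$. A polynomial time algorithm with this oracle recovers $P$ whp in each of the following cases:*

*(a) $p\ge C_5\alpha^{-2}rn^{1/r}$;*

*(b) $r\to\infty$, $r=o(\log n)$ and $p\ge(1+\epsilon)\alpha^{-2}(r/e)n^{1/r}$ for a fixed $\epsilon>0$. Here the degree of the polynomial depends on $\epsilon$.*

Theorem 1 is proved in Section 3, the corollaries in Section 4, and Theorem 4 in Section 5.

**Remark 1.** There is a matching lower bound for *every* graph. Take $x$ uniform in $\{\pm n^{-1/2}\}^n$, and let $e_1,\dots,e_n$ be the standard basis. Then

$$\|A_r\|^2\ge\mathbb E\sum_iA_r(e_i,x,\dots,x)^2=(r-1)!\;n\;\frac{(n)_r}{n^r}. \tag{4}$$

Since $(n)_r/n^r\ge e^{-r}$, the bound (3) is optimal up to $C_2$. Similarly, (1) is optimal up to a factor $O(r^3)$. If $r\to\infty$ and either $r\le c\log n$ or $\log n\ll r\ll n$, then (1), (2) and (4) give whp

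$$\|A_r\|^{2/r}=(1+o(1))\,(r/e)\,n^{1/r}.$$

This explains the constant in Theorem 4(b). In that range of $r$, if $p\le(1-\epsilon)(r/e)n^{1/r}$ then the value at $u$ is $o(\|A_r\|)$.

**Remark 2.** The restriction on $r$ in (1) is necessary. Let $r=\lfloor\log_2n\rfloor$. Whp $G_{n,1/2}$ has a clique of size $k=(2+o(1))r$, and so

$$\frac{\|A_r\|}{\sqrt{r!}}\ge\sqrt{r!}\binom kr k^{-r/2}=(8/e)^{r/2+o(r)}\ge n^{0.77}.$$

We leave open the exact location of this transition. We also leave open whether $r^{5/2}$ in (1) can be replaced by $\sqrt{\log r}$, the growth rate for Gaussian tensors [14].

## 3 Proof of Theorem 1

Fix $2\le r\le n$. We follow the norm as the support of the vector is repeatedly doubled. We first reduce the theorem to three lemmas, which are then proved in Sections 3.1–3.3.

We need complex vectors. For $K\subseteq[n]$, let $\mathbb C^K$ be the space of vectors supported on $K$, and let $z_K$ be the projection of $z$ onto it. Products of vectors are coordinatewise, and $z^S=\prod_{i\in S}z_i$. Let $E_j$ be the $j$th row of $E$, with $E_{jj}=1$, and let $E_S=\prod_{j\in S}E_j$. Unless stated otherwise, $\sigma$ is a uniformly random sign vector, and $\|\cdot\|_\ell$ is the $L^\ell$ norm with respect to $\sigma$. Put

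$$\chi(S)=\prod_{\{i,j\}\subseteq S}E_{ij},\qquad h_m(z)=\sqrt{m!}\sum_{|S|=m}\chi(S)z^S .$$

Thus $h_0=1$ and $A_r(x,\dots,x)=\sqrt{r!}\,h_r(x)$.

Let $y\in\mathbb C^H$ and $w\in\mathbb C^L$, with $H,L$ disjoint. Grouping sets by their intersection with $L$ gives

$$h_m(y+w)=\sum_{S\subseteq L,\ |S|\le m}\sqrt{(m)_{|S|}}\;\chi(S)\,w^S\,h_{m-|S|}(E_Sy). \tag{5}$$

For $L=\{j\}$ and $m\ge1$ this reads

$$h_m(y+w)=h_m(y)+\sqrt m\,w_j\,h_{m-1}(E_jy). \tag{6}$$

Since $\sum_{|S|=s}|w^S|^2\le|w|^{2s}/s!$, we also have

$$\sum_{S\subseteq L,\ |S|\le m}(m)_{|S|}\,|w^S|^2\,|y|^{2(m-|S|)}\le(|y|^2+|w|^2)^m. \tag{7}$$

For nonempty $K$ and real $k\ge1$, define

$$N(K)=\max_{0\le m\le r}\ \max_{z\in\mathbb C^K,\,|z|=1}|h_m(z)|,\qquad N(k)=\max_{|K|\le k}N(K),\qquad \Lambda(k)=\max_{|K|\le k}\frac{N(K)}{\sqrt{|K|}} .$$

Then $N(1)=1$ and $\|A_r\|\le\sqrt{r!}\,N(n)$. The quantity $N(K)$ increases with $K$ and depends only on the edges inside $K$. From $|h_m(z)|\le(\sum_i|z_i|)^m/\sqrt{m!}$ we get $1\le N(K)\le e^{|K|/2}$. By Banach's theorem, the restriction of $h_m$ to the unit ball of $\mathbb C^K$ satisfies

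$$|\nabla h_m|\le rN(K),\qquad\|\nabla^2h_m\|\le r^2N(K)\qquad(m\le r). \tag{8}$$

Finally, put

$$R=r\log n,\qquad\Phi=r^{4/7}(\log n)^{3/7},\qquad\Gamma(k)^2=\max\sum_{j\in J}|h_m(E_jy)|^2 .$$

The last maximum is over $0\le m\le r$, disjoint sets $H,J$ with $|H|=\lfloor k^{2/3}\rfloor$ and $|J|\le k$, and unit vectors $y\in\mathbb C^H$.

In the following lemmas $k$ is an integer with $1\le k<n$. The first will handle small supports and the other two large ones.

**Lemma 1.** *With probability at least $1-n^{-4}$,*

$$\log\frac{N(2k)}{N(k)}\le C\Phi\min\{(k/r)^{1/7},(r/k)^{1/14}\}+10\log(8k).$$

**Lemma 2.** *If $k\ge R^{18}$, then with probability at least $1-n^{-4}$,*

$$\Big(1-\frac k{4n}-\frac1{\log n}\Big)N(2k)\le N(k)+Cr\sqrt{\log(rn/k)}\;\Gamma(k).$$

**Lemma 3.** *With probability at least $1-n^{-4}$, writing $a=R\Lambda(k^{2/3})$,*

$$\Gamma(k)^2\le Ca^2k\log n, \tag{9}$$

$$\Gamma(k)^2\le Cn(k/n)^{1/(3r)}+Ca^2n^{5/6}\log n. \tag{10}$$

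We now deduce Theorem 1. With probability at least $1-1/n$, these conclusions hold for all $r$ and all admissible powers of two $k$. Assume that they do.

Let $k_0$ be the least power of two with $k_0\ge R^{18}$. The minima in Lemma 1 have a bounded sum over the powers of two. Also $(\log R)^2\le CR^{3/7}\le C\Phi$. Summing Lemma 1, and noting that $N(k)$ is constant for $k\ge n$, gives

$$N(k_0)\le e^{C\Phi}. \tag{11}$$

The numbers $j/(4n)+1/\log n$, for powers of two $j<n$, are at most $1/2$ and have a bounded sum. So Lemma 2 gives, for every real $1\le k\le n$,

$$N(k)\le CN(k_0)+Cr\sum_{j}\sqrt{\log(rn/j)}\;\Gamma(j), \tag{12}$$

where $j$ runs over the powers of two in $[k_0,k)$, if there are any. Inserting (9) yields $N(k)\le CN(k_0)+CR^2\sqrt k\,\Lambda(k^{2/3})$. Hence

$$\Lambda(k)\le CN(k_0)+CR^2\Lambda(k^{2/3}).$$

Starting from $k=n$, we reach $k<2$ after $O(\log\log n)$ iterations. Since $\log\log n\le\log R$,

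$$\Lambda(n)\le(CR^2)^{C\log\log n}N(k_0)\le e^{C\Phi}. \tag{13}$$

This proves (2).

Choose $c$ so small that the right sides of (11) and (13) are at most $n^{1/100}$ when $r\le c\log n$. For such $r$, the last term of (10) is at most $n^{0.9}$. Apply (12) with $k=n$, now using (10):

$$N(n)\le n^{0.46}+Cr\sqrt n\sum_{s\ge0}\sqrt{s+1+\log r}\;2^{-s/(6r)}\le Cr^{5/2}\sqrt n .$$

This proves (1). It remains to prove the lemmas.

The proofs of Lemmas 1 and 2 use the same discretization. For $\delta\le1$, the unit sphere of $\mathbb C^d$ has a $\delta$-net of size at most $(3/\delta)^{2d}$. Let $k'=\min\{2k,n\}$. Let $\mathcal L$ be the set of triples $(K,x,M)$ in which $|K|=k'$, the vector $x$ lies in a fixed $k/(4rn)$-net of the unit sphere of $\mathbb C^K$, and $M$ is a power of two in $[1,2e^k]$. Then

$$|\mathcal L|\le(en/k)^{2k}(12rn/k)^{4k}(2k+2)\le(rn/k)^{Ck}. \tag{14}$$

By (8), every graph has a triple in $\mathcal L$ with

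$$N(2k)=N(K)\le M<2N(2k),\qquad\max_{m\le r}|h_m(x)|\ge\Big(1-\frac k{4n}\Big)N(2k). \tag{15}$$

Whenever a triple is fixed, we relabel the vertices so that $K=[k']$ and $|x_1|\ge\dots\ge|x_{k'}|$. This relabelling does not depend on the graph.

### 3.1 Proof of Lemma 1

The key fact holds for every graph. If adding small coordinates raises the maximum substantially, then very few choices of signs come near the new maximum.

**Lemma 4.** *Let $0<\Delta\le k$, and let $H,L$ be disjoint sets with $N(H)\le e^{-5\Delta}M$ and $N(H\cup L)\le M$. Let $x\in\mathbb C^{H\cup L}$ be a unit vector with $|x_i|^2\le1/k$ for $i\in L$. Then for each $m\le r$,*

$$\Pr_\sigma\big(|h_m(\sigma x)|>e^{-\Delta}M\big)\le e^{-b},\qquad\text{where } b=\frac{\Delta^{4/3}k^{2/3}}{2r}.$$

**Proof** Condition on the signs in $H$ and absorb them into $x$. Consider the multi-affine polynomial

$$F(w)=h_m(x_H+wx_L)=\sum_{S\subseteq L}f_Sw^S .$$

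By (5) and (7), for $s\ge1$,

$$\sum_S|f_S|^2s^{|S|}\le N(H)^2(|x_H|^2+s|x_L|^2)^m\le N(H)^2s^r. \tag{16}$$

Suppose that $\mathcal E=\{\sigma\in\{\pm1\}^L:|F(\sigma)|>e^{-\Delta}M\}$ has probability greater than $e^{-b}$. For the rest of this proof, let $\sigma$ be uniform on $\mathcal E$.

We split $\sigma$ into noise and drift, in a discrete version of Föllmer's representation of entropy (see [13]). Order $L$ and put

$$\mu_i=\mathbb E(\sigma_i\mid\sigma_j,\ j<i),\qquad\xi_i=\sigma_i-\mu_i .$$

Given the earlier signs, $\xi_i$ has mean zero and variance $1-\mu_i^2$. A sign of mean $\mu$ has relative entropy at least $\mu^2/2$ with respect to a fair sign. The chain rule for relative entropy therefore gives

$$\mathbb E\sum_i\mu_i^2\le2b. \tag{17}$$

Now multiply the drift by a complex number $\lambda$. Put $w=\xi+\lambda\mu$ and

$$\psi(\lambda)=\mathbb E\log|F(\xi+\lambda\mu)|^2 .$$

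This is a finite average of logarithms of squared moduli of nonzero polynomials in $\lambda$, so it is subharmonic. By the definition of $\mathcal E$,

$$\psi(1)>2\log M-2\Delta. \tag{18}$$

We bound $\psi$ in two ways. First, $\mathbb E|w_i|^2\le1+|\lambda|^2\mathbb E\mu_i^2$, so (17) gives $\mathbb E|x_H+wx_L|^2\le1+2b|\lambda|^2/k$. Since $|h_m(z)|\le M|z|^m$ on $\mathbb C^{H\cup L}$, Jensen's inequality yields

$$\psi(\lambda)\le2\log M+2rb|\lambda|^2/k. \tag{19}$$

Second, we claim that for every multi-affine $F$ and every $t>0$,

$$\mathbb E\Big[|F(w)|^2\exp\Big(-t|\lambda|^2\sum_i\mu_i^2\Big)\Big]\le\sum_S|f_S|^2(1+1/t)^{|S|}. \tag{20}$$

Write $F=F_0+w_iF_1$, where $i$ is the last index. Given the earlier signs, the expectation of $|F(w)|^2$ is

$$\begin{aligned}|F_0+\lambda\mu_iF_1|^2+(1-\mu_i^2)|F_1|^2&\le(1+t|\lambda|^2\mu_i^2)\big(|F_0|^2+|F_1|^2/t\big)+|F_1|^2\\&\le e^{t|\lambda|^2\mu_i^2}\big(|F_0|^2+(1+1/t)|F_1|^2\big).\end{aligned}$$

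The earlier signs determine all the $\mu_j$, so (20) follows by induction on the number of variables.

By (16), (17), (20) and Jensen's inequality, $\psi(\lambda)\le2\log N(H)+r/t+2bt|\lambda|^2$. Optimizing over $t$ gives

$$\psi(\lambda)\le2\log M-10\Delta+2|\lambda|\sqrt{2rb}. \tag{21}$$

Let $\rho=(k/\Delta)^{1/6}\ge1$. On the circle $|\lambda|=\rho$, (19) gives $\psi\le2\log M+\Delta$. On the circle $|\lambda|=\rho^{-2}$, (21) gives $\psi\le2\log M-8\Delta$. By the three circles theorem, the maximum of a subharmonic function on $|\lambda|=s$ is convex in $\log s$. Thus

$$\psi(1)\le2\log M+\tfrac23\Delta-\tfrac83\Delta=2\log M-2\Delta,$$

contradicting (18). $\square$

To prove Lemma 1, take $C_6$ sufficiently large and put

$$\eta=\min\{2^{-1/2},(r/k)^{1/2}\},\qquad\Delta=C_6\big(r\eta k^{1/3}\log n\big)^{3/7}+2\log(8k).$$

The first term of $\Delta$ is at most $C_6\Phi\min\{(k/r)^{1/7},(r/k)^{1/14}\}$. So it suffices to show that $N(2k)\le e^{5\Delta}N(k)$ with the stated probability.

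If $\Delta>k$, this follows from $N(2k)\le e^k$. Assume $\Delta\le k$, take $b$ from Lemma 4, and let $\ell=b/(2\eta)$. Then

$$\ell\Delta=\frac{\Delta^{7/3}k^{2/3}}{4r\eta}\ge\tfrac14C_6^{7/3}\,k\log n, \tag{22}$$

and in particular $\ell\ge1$.

Fix $(K,x,M)\in\mathcal L$. For $k\le j\le k'$ let

$$x^{(j)}=x_{[j]}/|x_{[j]}|,\qquad g_j(\sigma)=\max_{m\le r}|h_m(\sigma x^{(j)})| .$$

For $j>k$, the ratio $\gamma=|x_j|^2/|x_{[j]}|^2$ is at most $1/(k+1)\le1/2$. Hence $m\gamma(1-\gamma)^{m-1}\le\eta^2$ for $1\le m\le r$. (For $m\ge2$, its maximum over $\gamma\in[0,1]$ is $(1-1/m)^{m-1}\le1/2$.) By (6) and homogeneity,

$$g_j(\sigma)\le g_{j-1}(\sigma)+\eta\,g_{j-1}(E_j\sigma). \tag{23}$$

Let $\mathcal G_j$ be the event that $N([k])\le e^{-5\Delta}M$ and $N([j])\le M$. These events decrease with $j$. Put $Y_j=1_{\mathcal G_j}\|g_j\|_\ell$ and $\zeta=e^{-\Delta}M$, so that $Y_k\le\zeta$.

Condition on the edges inside $[j-1]$, and suppose that $\mathcal G_{j-1}$ holds. The restrictions of $\sigma$ and $E_j\sigma$ to $[j-1]$ are independent and uniform. So $g=g_{j-1}(\sigma)$ and $g'=g_{j-1}(E_j\sigma)$ are independent, each with $L^\ell$ norm $Y_{j-1}$. Lemma 4, with $H=[k]$ and $L=[j-1]\setminus[k]$, gives $\Pr(g'>\zeta)\le re^{-b}$. The order $m=0$ does not contribute, because $1\le N([k])\le\zeta$.

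Split (23) according to whether $g'>\zeta$, and use Minkowski's inequality on each part. The conditional expectation of $Y_j^\ell$ is at most

$$(Y_{j-1}+\zeta)^\ell+\big((re^{-b})^{1/\ell}+\eta\big)^\ell\,Y_{j-1}^\ell\le(r+1)(Y_{j-1}+\zeta)^\ell .$$

Here we used $e^{-b/\ell}+\eta=e^{-2\eta}+\eta\le1$, which holds for $0\le\eta\le2^{-1/2}$. If $\mathcal G_{j-1}$ fails, then $Y_j=0$. Iterating at most $k$ times gives

$$(\mathbb EY_{k'}^\ell)^{1/\ell}\le(r+1)^{k/\ell}(k+1)\zeta .$$

A single sign vector on $K$ has probability at least $4^{-k}$, so $\max_m|h_m(x)|^\ell\le4^k\|g_{k'}\|_\ell^\ell$. By Markov's inequality,

$$\Pr\Big(\mathcal G_{k'}\text{ and }\max_{m\le r}|h_m(x)|\ge M/4\Big)\le(8r)^k(8ke^{-\Delta})^\ell\le(8r)^ke^{-\ell\Delta/2}.$$

By (14) and (22), these probabilities sum over $\mathcal L$ to at most $n^{-4}$. If $N(2k)>e^{5\Delta}N(k)$, then the displayed event occurs for the triple in (15). This proves Lemma 1. $\square$

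### 3.2 Proof of Lemma 2

We use a second order concentration inequality. Such inequalities are well known, see for example [1], and we derive the form that we need.

**Lemma 5.** *Let $F$ be a real multi-affine polynomial of degree at most $r$ with $\mathbb EF(\sigma)=0$.*

*(i) For $\ell\ge2$, $\|F\|_\ell\le C\sqrt\ell\,\big\||\nabla F|\big\|_\ell$.*

*(ii) If $\mathbb EF^2\le v$ and $\|\nabla^2F\|\le\beta$ at all sign vectors, then*

$$\mathbb Ee^{tF}\le\exp\big(Ct^2(rv+\beta^2)\big)\qquad\text{for }|t|\le1/(C\beta).$$

**Proof** Let $\sigma^i$ be $\sigma$ with its $i$th sign reversed. Theorem 2 of [7] implies that for every real function $Z$ of $\sigma$ and every $\ell\ge2$,

$$\|(Z-\mathbb EZ)_+\|_\ell\le C\sqrt\ell\,\Big\|\Big(\sum_i\big(Z(\sigma)-Z(\sigma^i)\big)_+^2\Big)^{1/2}\Big\|_\ell .$$

Taking $Z=\pm F$ gives (i).

Next take $Z=|\nabla F|$, so that $\mathbb EZ\le\sqrt{rv}$. If $w$ is a unit vector with $w\cdot\nabla F(\sigma)=Z(\sigma)$, then $Z(\sigma)-Z(\sigma^i)\le2|(\nabla^2F(\sigma)w)_i|$. Hence $\|Z\|_\ell\le\sqrt{rv}+C\sqrt\ell\,\beta$, and (i) gives $\|F\|_\ell\le C(\sqrt{\ell rv}+\ell\beta)$. Expanding the exponential,

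$$\mathbb Ee^{tF}\le1+\sum_{\ell\ge2}\big(C|t|\sqrt{rv/\ell}\big)^\ell+\sum_{\ell\ge2}(C|t|\beta)^\ell\le e^{Ct^2rv}+Ct^2\beta^2$$

when $|t|\beta$ is small enough. This gives (ii). $\square$

Fix $(K,x,M)\in\mathcal L$ and $1\le m\le r$. Let $q=\lfloor k^{2/3}\rfloor$, $H=[q]$ and $J=[k']\setminus[k]$. Then $|x_i|^2\le k^{-2/3}$ outside $H$, and $|x_j|^2\le1/k$ on $J$. For $j\in J$ put

$$X_j=h_{m-1}(E_jx_{[j-1]})-h_{m-1}(E_jx_H).$$

Repeated use of (6) gives

$$h_m(x)=h_m(x_{[k]})+\sqrt m\sum_{j\in J}x_jh_{m-1}(E_jx_H)+\sqrt m\sum_{j\in J}x_jX_j. \tag{24}$$

The first two terms have moduli at most $N(k)$ and $\sqrt r\,\Gamma(k)$ respectively.

For the third, let $\mathcal F_j$ be generated by the edges meeting $H$ and the edges inside $[j]$. Given $\mathcal F_{j-1}$, the variable $X_j$ is a multi-affine polynomial in the independent signs $E_{ij}$, $q<i<j$. By (5) it has mean zero, and the conditional expectation of $|X_j|^2$ is

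$$v_j=\sum_{\substack{S\subseteq[j-1]\setminus H\\ 1\le|S|\le m-1}}(m-1)_{|S|}\,|x^S|^2\,\big|h_{m-1-|S|}(E_jE_Sx_H)\big|^2 .$$

Each $v_j$ depends only on the edges meeting $H$, so it is $\mathcal F_k$-measurable. Sum over $j$ first, apply the definition of $\Gamma(k)$ to the vector $E_Sx_H/|x_H|$, and then use (7). This gives

$$V:=\sum_{j\in J}v_j\le\Gamma(k)^2. \tag{25}$$

Let $X_j'=X_j$ if $N([j-1])\le M$, and $X_j'=0$ otherwise. This condition is $\mathcal F_{j-1}$-measurable. By (8), the Hessian of $X_j'$ in the signs $E_{ij}$, $q<i<j$, has norm at most

$$\beta=r^2Mk^{-2/3}.$$

Let $Z$ be the real or imaginary part of $\sum_{j\in J}x_jX_j'$. Applying Lemma 5(ii) conditionally to each term gives

$$\mathbb E(e^{tZ}\mid\mathcal F_k)\le\exp\big(Ct^2(rV/k+\beta^2)\big)\qquad\text{for }|t|\le\sqrt k/(C\beta).$$

By the exponential Markov inequality and (25), with probability at least $1-4e^{-T}$,

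$$\Big|\sum_{j\in J}x_jX_j'\Big|\le C\Big(\sqrt{rT/k}\;\Gamma(k)+\beta\sqrt T+\beta T/\sqrt k\Big). \tag{26}$$

Take $T=C_7k\log(rn/k)$, with $C_7$ sufficiently large. By (14) and $k\ge R^{18}$, with probability at least $1-n^{-4}$ the bound (26) holds for all triples and all $m$.

For the triple in (15), we have $X_j'=X_j$ for all $j$. So (24) and (26) give

$$|h_m(x)|\le N(k)+Cr\sqrt{\log(rn/k)}\;\Gamma(k)+Cr^{5/2}Mk^{-1/6}\log n .$$

This also holds for $m=0$. Since $k^{1/6}\ge R^3$, the last term is at most $CM/(\log n)^2\le N(2k)/\log n$. Lemma 2 now follows from (15). $\square$

### 3.3 Proof of Lemma 3

Fix a set $H$ of size $q=\lfloor k^{2/3}\rfloor$ and condition on the edges inside it. They determine

$$\Lambda_H=\max_{\emptyset\ne K\subseteq H}\frac{N(K)}{\sqrt{|K|}},\qquad\text{and } 1\le\Lambda_H\le\Lambda(k^{2/3}).$$

Fix $m\le r$ and a unit vector $y\in\mathbb C^H$, and put $g(\sigma)=|h_m(\sigma y)|$. We first show that $g$ has Gaussian tails.

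Let $H_s$ index the $\min\{2^s,q\}$ coordinates of $y$ of largest modulus. Given the signs on $H_s$, the difference

$$h_m(\sigma y_{H_{s+1}})-h_m(\sigma y_{H_s})$$

has mean zero in the signs on $H_{s+1}\setminus H_s$. By (8), its gradient in these signs has length at most $2^{-s/2}rN(H_{s+1})\le\sqrt2\,r\Lambda_H$. Also $|h_m(\sigma y_{H_0})|\le1$. Apply Lemma 5(i) to the real and imaginary parts, and sum over $s$. We obtain $\|g\|_\ell\le C\sqrt\ell\,R\Lambda_H$ for all $\ell\ge2$. Therefore

$$\mathbb E\exp(g^2/a_H^2)\le2,\qquad\text{where } a_H=C_8R\Lambda_H\le C_8a. \tag{27}$$

The variables $g_j=g(E_j)$, $j\notin H$, are independent copies of $g$.

It suffices to let $y$ range over an $n^{-2}$-net. Indeed, by (8) this changes $(\sum_{j\in J}g_j^2)^{1/2}$ by at most $r\Lambda_H/n\le a$. There are then at most $n^{Cq}$ choices of $(H,m,y)$.

For a fixed $J$ with $|J|\le k$, (27) and Markov's inequality give

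$$\Pr\Big(\sum_{j\in J}g_j^2>a_H^2(k+T)\Big)\le e^{-T}.$$

Taking $T=Ck\log n$ and a union bound over $(H,m,y,J)$ proves (9), with failure probability at most $n^{-5}$.

For (10), let $\theta=(n/k)^{1/3}$ and $W_j=g_j^2\,1_{g_j>\theta}$. For every $J$,

$$\sum_{j\in J}g_j^2\le n(k/n)^{1/3}+\sum_{j\notin H}W_j .$$

Bonami's inequality [6] states that $\|F\|_\ell\le(\ell-1)^{m/2}\|F\|_2$ for $\ell\ge2$ and real multi-affine $F$ of degree at most $m$. Since $\|g\|_2^2=m!\sum_{|S|=m}|y^S|^2\le1$, it gives $\|g\|_{2+1/r}\le2\sqrt e$. Thus

$$\mathbb EW_j\le\theta^{-1/r}\,\mathbb Eg^{2+1/r}\le C(k/n)^{1/(3r)} .$$

By (27), Bernstein's inequality for independent subexponential variables [16, Theorem 2.8.1] applies. With probability at least $1-2e^{-T}$,

$$\sum_{j\notin H}(W_j-\mathbb EW_j)\le Ca_H^2(\sqrt{nT}+T).$$

Take $T=Cq\log n$ and a union bound over $(H,m,y)$. Since $q\le n^{2/3}$, this proves (10), again with failure probability at most $n^{-5}$. The proofs of Lemma 3 and Theorem 1 are complete. $\square$

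## 4 Proof of the Corollaries

Let $G_0$ be the random graph before the clique is planted, and assume that it satisfies Theorem 1.

For Corollary 2, split $B$ into eight blocks according to which indices lie in $P$. The block with three indices in $P$ is zero. The four blocks with at most one index in $P$ are blocks of the tensor of $G_0$, so they have norm $O(\sqrt n)$.

The remaining three blocks have equal norms. For $v\notin P$, let $w_v$ be the vector with coordinates $E_{iv}E_{jv}$, indexed by the $d=\binom p2$ pairs $\{i,j\}\subseteq P$. The form of the block $P\times P\times([n]\setminus P)$ is

$$\sum_{v\notin P}z_v\,(f\cdot w_v),\qquad f_{\{i,j\}}=x_iy_j+x_jy_i,\qquad|f|\le\sqrt2 .$$

So its squared norm is at most $2\|\sum_vw_vw_v^T\|$. The matrices $w_vw_v^T$ are independent and positive semidefinite, with norm $d$ and mean $I$. The matrix Chernoff bound [15, Theorem 1.1] gives

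$$\Pr\Big(\Big\|\sum_vw_vw_v^T\Big\|\ge s\Big)\le d\,(en/s)^{s/d}\qquad\text{for }s\ge en .$$

Taking $s=e^2n+3d\log n$ proves Corollary 2.

For Corollary 3, put $s=\sum_{i\in P}|x_i^*|$. Expand the form by (5) with $L=P$. The forms of lower order that appear are evaluated on vectors supported outside $P$, where the graph agrees with $G_0$. We bound them by (3), which holds trivially for orders $0$ and $1$ if $C_2\ge1$. Since $\sum_{S\subseteq P,|S|=j}|(x^*)^S|\le s^j/j!$,

$$\kappa(p)\le|A_r(x^*,\dots,x^*)|\le\sqrt n\sum_{j=0}^r\binom rj s^j(C_2r)^{(r-j)/2}=\sqrt n\,\big(s+\sqrt{C_2r}\big)^r .$$

Take $r$th roots and use $n^{-1/(2r)}\ge1-\epsilon/2$. For $C_4$ large enough,

$$\frac s{\sqrt p}\ge1-\frac\epsilon2-\frac rp-\sqrt{\frac{C_2r}p}\ge1-\epsilon.\qquad\square$$

## 5 Proof of Theorem 4

We delete common neighbourhoods, following the reduction from search to decision of Alon et al. [2]. We then use a local search of the kind used in threshold group testing [9].

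In case (a) let $\delta=1/2$. In case (b) fix $0<\delta\le1/2$ with $(1-\delta)(1+\epsilon)>1$. Put

$$t=\lceil\log_2(2/\delta)\rceil,\qquad p'=\lceil(1-\delta)p\rceil,\qquad\tau=\alpha^r\kappa(p').$$

**Lemma 6.** *Whp the following hold.*

*(i) The tensor $A_r$ of $G_0$ has norm less than $\tau$.*

*(ii) Any $t$ vertices outside $P$ have at most $\delta p$ common neighbours in $P$.*

*(iii) Every vertex outside $P$ has at most $2p/3$ neighbours in $P$.*

**Proof** We have $\tau^{2/r}\ge\alpha^2p'(1-r/p')^2$. In case (a) this exceeds $C_2rn^{1/r}$ for large $C_5$, so (3) gives (i). In case (b), $r/p'\to0$, and (i) follows from (1) and Stirling's formula.

By Hoeffding's inequality, (ii) or (iii) fails with probability at most

$$n^te^{-\delta^2p/2}+ne^{-p/18}.$$

This tends to zero. Indeed, $rn^{1/r}\ge e\log n$ for all $r$, and $rn^{1/r}/\log n\to\infty$ in case (b). $\square$

Assume the conclusions of Lemma 6. For each set $Q$ of $t$ vertices, delete $Q$ and all its common neighbours, and call the oracle on the remaining graph. Say that $Q$ is *quiet* if the answer is less than $\tau$.

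If $Q\subseteq P$, then all of $P$ is deleted. What remains is an induced subgraph of $G_0$, so $Q$ is quiet by (i). If $Q\cap P=\emptyset$, then a clique of size $p'$ remains by (ii), so $Q$ is not quiet.

Call a set *good* if all its $t$-subsets are quiet. Every subset of $P$ is good, and every good set has fewer than $t$ vertices outside $P$.

Start with $W=\emptyset$. As long as there is a good set $W'$ with $|W'|>|W|$ and $|W'\triangle W|<2t$, replace $W$ by $W'$. This takes time $n^{O(t)}$. At the end $|P\setminus W|<t$, since otherwise we could remove $W\setminus P$ and add $t$ new vertices of $P$.

Each vertex of $P$ now has at least $p-t$ neighbours in $W$. By (iii), every other vertex has at most $2p/3+t$. The algorithm outputs the vertices with at least $3p/4$ neighbours in $W$, and these are exactly the vertices of $P$. $\square$
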